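\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left = 3cm, right = 3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Error bounds for $\ell^1$-minimal interpolation]{A short proof of the error bounds for $\ell^1$-minimal overparametrized polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{41A05, 41A10, 26A48}
\keywords{Overparametrization, minimum norm interpolation, absolutely monotonic functions, polynomial division}

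\begin{abstract}
Wein and Wojtowytsch showed that a power series with non-negative coefficients is well approximated by its high degree polynomial interpolants of minimal coefficient $\ell^1$-norm. In this note, we give a short proof of their theorem which is based on division with remainder and treats data in $[0,1]$ and symmetric data in $[-1,1]$ together. The constants improve in the process. For symmetric data, we also find the exact range of orders in which the uniform bound is valid.
\end{abstract}

\maketitle

\section{Introduction}

A model with more parameters than data points can usually fit the data in many ways, and its behavior between the data points is decided by the rule which selects one of the fits. Polynomial interpolation is a convenient place to study this effect. At the interpolation threshold there is nothing to select, and the Runge phenomenon shows that the result may be poor even for analytic targets. Above the threshold, one may select the interpolant whose coefficients are smallest in some norm.

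Wein and Wojtowytsch \cite{WW} analyze several such rules. Their main theorem concerns the $\ell^1$-norm in the monomial basis and targets $f(x) = \sum_k a_kx^k$ with non-negative summable coefficients. It states that on $n+1$ well-spread data points, all minimum norm interpolants of high degree are within $O(n^{-m})$ of $f$. This holds on the whole interval if $f^{(m)}(1)<\infty$, and away from $\pm1$ in any case. Here we ask: {\em How little is needed to prove these bounds?}

The proof in \cite{WW} is the only one that we are aware of. It has three stages. First, an interpolating polynomial with non-negative coefficients is constructed by inverting a generalized Vandermonde matrix, which relies on the theory of totally positive matrices. Second, the sign of the Lagrange remainder is analyzed in order to trap both functions between the Lagrange polynomials of two shifted sets of data points. Third, existence and estimates are revisited for symmetric data by treating even and odd parts separately.

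We replace the first stage by the choice of a basis in a finite-dimensional space, which works regardless of the signs of the data points. We replace the second by the observation that
\begin{quote}
{\em division with remainder by $x-t$ or $x^2-t^2$, where $0\leq t<1$, turns a power series with non-negative coefficients into a quotient with non-negative coefficients.}
\end{quote}
The quotient is thus increasing on $[0,1]$, and its value at any unused data point is determined by the data. The $L^1$-bound and the uniform bound are two instances of the resulting inequality. The interior bound is the Schwarz lemma, and the third stage shrinks to an exchange of odd coefficients. Beyond linear algebra and basic facts on power series, we use only Rolle's theorem and the maximum modulus principle.

The note is organized as follows. The rest of the introduction records the origin of the ideas and fixes notation. The theorem is stated in Section \ref{section monomial} and proved in Sections \ref{section minimizers} to \ref{section balanced}. Section \ref{section sign} comments on coefficients of arbitrary sign.

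\subsection{Earlier work}

From \cite{WW} we keep the use of the data point $1$ to identify the minimizers, the idea of truncating $f$ and correcting finitely many coefficients, the bound \eqref{eq product} for a product of distances, and the fact that symmetric data determine the even and odd part of a function. The first of these has a well-known counterpart in sparse recovery \cite{BEZ}. The existence statement in Lemma \ref{lemma minimizers} is also a special case of Richter's theorem on finitely atomic representing measures \cite[Satz 4]{Richter}.

Comparing a normalized remainder at $x$ to its value at a fixed second point, as we do in Lemma \ref{lemma division}, is the device in the usual proof of Bernstein's theorem that absolutely monotonic functions are analytic \cite{Bernstein}. Lamby, Marichal and Zena\"idi \cite[proofs of Theorems 2.1 and 3.1]{LMZ} present that proof and adapt it to Newton series of completely monotone functions, a subject which goes back at least to Feller \cite{Feller}. Dividing out zeros by Blaschke factors is classical. None of the cited results is assumed below.

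\subsection{Notation}

We write $[k:l] = \{k,\dots,l\}$ and set $0^0=1$. By $\A$ we denote the set of power series $g(z)=\sum_{k\geq0} c_kz^k$ such that all $c_k\geq 0$ and $g(1)<\infty$. Any $g\in\A$ is holomorphic in the open unit disk, continuous and bounded by $g(1)$ on the closed disk, and non-negative and non-decreasing on $[0,1]$. The value $g^{(m)}(1)\in[0,\infty]$ is defined by termwise differentiation and bounds $|g^{(m)}|$ on $(-1,1)$.

\section{Monomial Basis Regularization}\label{section monomial}

Throughout, $\X=\{x_0<\dots<x_n\}$ is a set of data points with $0\in\X$ and $x_n=1$ which is either
\begin{enumerate}
\item {\em non-negative}, i.e.\ $x_0=0$, or
\item {\em balanced}, i.e.\ $\X=-\X$.
\end{enumerate}
We set $I=(x_0,1)$, $\X^\circ = \X\cap(-1,1)$ and $N=|\X^\circ|$. Thus $N=n$ for non-negative data and $N=n-1$ for balanced data. We prove the following form of \cite[Theorem 2.1]{WW}.

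\begin{theorem}\label{main theorem}
Let $f(x)=\sum_{k\geq0}a_kx^k$ belong to $\A$ and let $x_i-x_{i-1}\leq h:=K/n$ for all $i\in[1:n]$. Write $P_b(x)=\sum_{k=0}^db_kx^k$. For $d\geq n$, the sets
\[
\F_d=\big\{b\in\R^{d+1} : P_b=f\text{ on }\X\big\},\qquad \M_d=\argmin_{b\in\F_d}\|b\|_1
\]
are non-empty. For all sufficiently large $d$, all $b\in\M_d$ and all $m\in[0:N]$, the following hold.
\begin{enumerate}
\item $\displaystyle \|f-P_b\|_{L^1(I)}\leq \frac{|I|}2\,\big(f(1)-f(0)\big)\,h$.
\item If $f^{(m)}(1)<\infty$, then $\|f-P_b\|_{L^\infty(I)}\leq f^{(m)}(1)\,h^m$.
\item If $\zeta\in(0,1)$, then $\displaystyle \|f-P_b\|_{L^\infty(I\cap(-\zeta,\zeta))}\leq \frac{2\,m!\,f(1)}{(1-\zeta)^m}\,h^m$.
\end{enumerate}
In each case, the supremum of the left hand side over $b\in\M_d$ has a limit as $d\to\infty$, which obeys the same bound.
\end{theorem}

Compared to \cite{WW}, we gain a factor $1/2$ in (1) for non-negative data, a factor $1/2$ in (2) and a factor $1-\zeta$ in (3). The third bound is stated there for $\zeta=x_J\in(0,1)$ and $m\leq J$, which is included since $J\leq n-1\leq N$.

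For balanced data, \cite{WW} asserts the bounds without restating them, and the reduction to $[0,1]$ given there reaches the orders $m\leq n/2$. Theorem \ref{main theorem} covers all $m\leq n-1$. Example \ref{example balanced} shows that (2) is false for balanced data and $m=n$, and that the increment of $f$ in (1) cannot be read as $f(1)-f(-1)$.

\subsection{\texorpdfstring{Minimum $\ell^1$-norm interpolants}{Minimum l1-norm interpolants}}\label{section minimizers}

We first show that minimizers of high degree lie in the class
\[
\CC=\{g\in\A : g=f\text{ on }\X\}.
\]

\begin{lemma}\label{lemma minimizers}
For all sufficiently large $d$, we have $\M_d=\{b\in\R^{d+1} : P_b\in\CC\}$.
\end{lemma}

\begin{proof}
Every $b\in\F_d$ satisfies $\|b\|_1\geq P_b(1)=f(1)$, with equality exactly if $b$ is non-negative. It is therefore enough to find one non-negative $b\in\F_d$.

Let $v_k=(x_0^k,\dots,x_n^k)\in\R^{n+1}$. Among the vectors $v_k$ with $a_k>0$, choose a basis $(v_k)_{k\in S}$ of their span. This span is closed, so we can expand
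\[
\sum_{k>d}a_kv_k=\sum_{k\in S}\delta_{k,d}\,v_k.
\]
As $d\to\infty$, the left hand side tends to zero, and hence so do its coordinates $\delta_{k,d}$. For large $d$ we thus have $S\subseteq[0:d]$ and $a_k+\delta_{k,d}>0$ for all $k\in S$. Take $b_k=a_k+\delta_{k,d}$ for $k\in S$ and $b_k=a_k$ for the other $k\leq d$. Then $\sum_{k\leq d}b_kv_k=\sum_{k\geq 0}a_kv_k$, i.e.\ $b\in\F_d$.
\end{proof}

\subsection{Geometry of interpolants}\label{section geometry}

Since $f\in\CC$, it remains to see that any two elements of $\CC$ are close. For $T\subseteq\X^\circ$, let $\omega_T(x)=\prod_{t\in T}(x-t)$ and let $L_T$ be the polynomial of degree less than $|T|$ which agrees with $f$ on $T$. In particular, $\omega_\emptyset=1$ and $L_\emptyset=0$.

\begin{lemma}\label{lemma division}
Let $T\subseteq\X^\circ$ be such that $|t|\in T$ whenever $t\in T$, and let $s\in\X\setminus T$. If $g_1,g_2\in\CC$ and $0\leq x\leq s$, then
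\[
|g_1(x)-g_2(x)|\leq \frac{f(s)-L_T(s)}{\omega_T(s)}\,|\omega_T(x)|.
\]
\end{lemma}

\begin{proof}
Let $g(x)=\sum_kc_kx^k$ be in $\A$, $r\in\{1,2\}$ and $0\leq\tau<1$. The numbers
\[
q_j=c_{j+r}+\tau\,c_{j+2r}+\tau^2c_{j+3r}+\dots\qquad (j\geq 0)
\]
are non-negative with sum at most $g(1)/(1-\tau)$, so $q(x)=\sum_jq_jx^j$ is in $\A$. Since $q_j-\tau q_{j+r}=c_{j+r}$, the difference $g-(x^r-\tau)\,q$ is a polynomial of degree less than $r$.

By assumption, $\omega_T$ is a product of factors $x-t$ and $x^2-t^2$ with $0\leq t<1$. Dividing $g_i$ by these factors in turn gives
\[
g_i=L_T+\omega_T\,G_i\qquad\text{with }G_i\in\A\quad (i=1,2),
\]
where the remainder is $L_T$ because it has degree less than $|T|$ and equals $f$ on $T$. Hence $g_1-g_2=\omega_T\,(G_1-G_2)$, and the claim follows from
\[
0\leq G_i(x)\leq G_i(s)=\frac{f(s)-L_T(s)}{\omega_T(s)}.\qedhere
\]
\end{proof}

The next proof applies to both types of data and is complete for non-negative data.

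\begin{proof}[Proof of Theorem \ref{main theorem} on the positive half-axis]
For $d\geq n$, the set $\F_d$ is closed, and non-empty by Lagrange interpolation, so $\M_d\neq\emptyset$. By Lemma \ref{lemma minimizers}, the sets $\{P_b : b\in\M_d\}$ eventually increase with $d$ and lie in the uniformly bounded class $\CC$, so the suprema converge. It suffices to prove the three bounds for $e=g_1-g_2$ with arbitrary $g_1,g_2\in\CC$.

{\bf Bound (1).} If $x_{i-1}\geq0$, then Lemma \ref{lemma division} with $T=\{x_{i-1}\}$ and $s=x_i$ yields
\[
|e(x)|\leq\frac{f(x_i)-f(x_{i-1})}{x_i-x_{i-1}}\,(x-x_{i-1})\qquad\forall\ x\in[x_{i-1},x_i].
\]
Integrating and summing over $i$, we obtain $\|e\|_{L^1(0,1)}\leq\big(f(1)-f(0)\big)\,h/2$.

{\bf Bound (2).} Fix $x\in(0,1)$, list $\X^\circ$ as $t_1,\dots,t_N$ by increasing distance from $x$ and take $T=\{t_1,\dots,t_m\}$. We have $|x-t_1|\leq h$, so any $j$ consecutive points of $\X^\circ$ which include $t_1$ are within $jh$ of $x$. Thus $|x-t_j|\leq jh$ and
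\begin{equation}\label{eq product}
|\omega_T(x)|\leq m!\,h^m.
\end{equation}
If $t\in T$ is negative, then $|t|\in\X^\circ$ is strictly closer to $x$ and belongs to $T$. So Lemma \ref{lemma division} applies with $s=1$ and gives $|e(x)|\leq \gamma\,|\omega_T(x)|$ for $\gamma=(f(1)-L_T(1))/\omega_T(1)$. The function $f-L_T-\gamma\,\omega_T$ vanishes at the $m+1$ points of $T\cup\{1\}$. By Rolle's theorem, its $m$-th derivative vanishes at some $\xi\in(-1,1]$, i.e.\ $m!\,\gamma=f^{(m)}(\xi)\leq f^{(m)}(1)$. Together with \eqref{eq product}, this shows $|e(x)|\leq f^{(m)}(1)\,h^m$.

{\bf Bound (3).} Let $x\in(0,\zeta)$ and choose $T$ in the same way. As $e$ vanishes on $T$, the function $e(z)\prod_{t\in T}\frac{1-tz}{z-t}$ is holomorphic in the unit disk and continuous on its closure. On the unit circle, its modulus is $|e(z)|\leq 2f(1)$. The maximum modulus principle and \eqref{eq product} give
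\[
|e(x)|\leq 2f(1)\prod_{t\in T}\frac{|x-t|}{1-tx}\leq\frac{2\,m!\,f(1)}{(1-\zeta)^m}\,h^m.\qedhere
\]
\end{proof}

\subsection{Balanced data}\label{section balanced}

No further estimate is needed for $x<0$.

\begin{proof}[Proof of Theorem \ref{main theorem} on the negative half-axis]
Let $\X$ be balanced and $g_1,g_2\in\CC$. The odd parts $(g_i(x)-g_i(-x))/2$ of the two series agree on $\X$. Exchanging them therefore produces two series $\tilde g_1,\tilde g_2\in\CC$, and
\[
g_1(-x)-g_2(-x)=\tilde g_1(x)-\tilde g_2(x).
\]
The bounds for $\tilde g_1-\tilde g_2$ on $(0,1)$ and $(0,\zeta)$ are thus bounds for $g_1-g_2$ on $(-1,0)$ and $(-\zeta,0)$. For (1), we add the two halves.
\end{proof}

This completes the proof. We now justify the two points made after Theorem \ref{main theorem} about its formulation for balanced data.

\begin{example}[Limits of the balanced case]\label{example balanced}
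Let $\X$ be any balanced set as above. Then $n$ is even and $\Omega(x)=\prod_{i=0}^n(x-x_i)$ is odd and monic of degree $n+1$. Take $f(x)=x+x^3+\dots+x^{n-1}$. For small $\eps>0$, the polynomial $f+\eps\,\Omega\neq f$ lies in $\CC$, so it is a minimum norm interpolant for all large $d$. As $f^{(n)}\equiv0$, bound (2) fails for $m=n$, even with a larger constant.

Next, let $\X=\{-1,0,1\}$ and $f(x)=x^2$. Then $x^4$ is a minimum norm interpolant for $d\geq4$, while $f(1)-f(-1)=0$. Hence no multiple of $f(1)-f(-1)$ bounds the $L^1$-error.
\end{example}

\subsection{On the sign condition}\label{section sign}

The sign of $a_0$ is immaterial. The data point $0$ forces $b_0=a_0$, so Theorem \ref{main theorem} may be applied to $f-a_0$ in place of $f$ without changing the errors.

Bound (3) survives without any sign condition. Let $a\in\ell^1$ be real. If we truncate $f$ at degree $d$ and add the Lagrange interpolant of the tail on $\X$, whose coefficients tend to zero, we see that $\|b\|_1\leq\|a\|_1+o(1)$ for $b\in\M_d$. Hence $|f-P_b|\leq2\|a\|_1+o(1)$ on the unit circle. The proof of (3) uses only such a bound and \eqref{eq product}, which is valid at every $x\in I$. Therefore
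\[
\limsup_{d\to\infty}\sup_{b\in\M_d}\|f-P_b\|_{L^\infty(I\cap(-\zeta,\zeta))}\leq\frac{2\,m!\,\|a\|_1}{(1-\zeta)^m}\,h^m\qquad\forall\ m\in[0:N],\ \zeta\in(0,1).
\]
For the datasets considered here, this supplies a rate for the interior convergence studied in \cite[Section 2.4]{WW}.

\end{document}
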